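# Necessary and sufficient conditions for fiducial consistency in principal component regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Hannig and Lee (2021) constructed a generalized fiducial distribution for the number of components in principal component regression. Their consistency theorem assumes a true order $k_0=o(\log n)$, at most $o(n)$ candidates, and a signal much larger than $k_0\log p$. This paper determines exactly when their distribution concentrates on $k_0$. For a fixed design, normal errors of fixed variance and a true order among the candidates, we give a deterministic necessary and sufficient condition. The true and candidate orders may be as large as $n-1$, and the coefficients are arbitrary. When $k_0=o(n/\log n)$, the criterion yields the weakest lower bound on the minimal signal that guarantees consistency. It also reveals an iterated logarithm gap between pairwise and joint consistency. The first-order signal threshold remains valid for i.i.d. errors with only a finite variance, provided that the residual degrees of freedom of the largest candidate diverge.

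**Keywords and phrases:** Boundary crossing, fiducial inference, integral test, model dimension selection.

## 1. Introduction

A regression with many correlated predictors is often fitted on a few leading principal components (PCs) of the design. Let $\boldsymbol X$ be a nonrandom $n\times p$ matrix, let $\boldsymbol V_k$ contain its first $k$ right singular vectors, and put $\boldsymbol X_k=\boldsymbol X\boldsymbol V_k$. The PC regression model is

$$\boldsymbol y=\boldsymbol\mu+\sigma\boldsymbol u,\qquad \boldsymbol\mu=\boldsymbol X_{k_0}\boldsymbol\gamma_{k_0}, \tag{1}$$

where $k_0$, $\boldsymbol\gamma_{k_0}$ and $\sigma$ are unknown. The entries of $\boldsymbol u$ are i.i.d. with mean zero and variance one. Write $\boldsymbol H_k$ for the projection onto the columns of $\boldsymbol X_k$, and $\Delta_k=\|\boldsymbol\mu-\boldsymbol H_k\boldsymbol\mu\|^2$ for the signal missed by $k$ components.

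Wu *et al.* (2021) used generalized fiducial inference (GFI) to assign a probability $r(k)$ to each order $k\le K$. Their Theorem 4.1, intended for $p\gg n$, gives $r(k_0)\to1$ in probability when

$$\log p=o(n),\qquad k_0=o(\log n),\qquad K=o(n),\qquad \min_{k<k_0}\frac{\Delta_k}{k_0\log p}\to\infty. \tag{2}$$

Their algorithm, however, uses every order up to $n-1$. Moreover, (2) does not say how much signal the method really needs.

Sufficient conditions for other fiducial selection methods were given by Lai *et al.* (2015) and Williams and Hannig (2019). Zheng and Loh (1997) and Shao (1997) studied penalized criteria of growing dimension. On the Bayesian side, Moreno *et al.* (2010) treated pairs of nested models with dimension proportional to $n$, and Rossell (2022) obtained general concentration bounds for model probabilities. The closest result for a whole nested family that we know is Theorem 3.2 of Mukhopadhyay (2015), for a mixture of $g$-priors. It assumes $O(n^b)$ regressors with $b<1$, four error moments, and a missed signal of larger order than $n^{(1+b)/2}$.

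This paper replaces (2) by a condition that is both necessary and sufficient under normal errors (Theorem 4.1). For the procedure of Wu *et al.* with fixed $\sigma$, no growth restriction on $p$, $k_0$ or $K$ remains. We know of no earlier characterization for a growing nested family that decides all boundary cases. Theorem 4.4 gives the first-order threshold under a finite error variance when $n-K\to\infty$.

The main condition is an integral test in the tradition of Erdős (1942) and Darling and Erdős (1956). Khoshnevisan *et al.* (2006, Corollary 1.3) estimated, through Kolmogorov entropy, the probability that an Ornstein–Uhlenbeck process exceeds a constant level on a subset of $[0,1]$. We extend their covering and second moment argument to irregular boundaries on time sets of any length.

## 2. Background on generalized fiducial inference

GFI starts from an equation $\boldsymbol y=\boldsymbol G(\boldsymbol u,\boldsymbol\vartheta)$ in which the law of $\boldsymbol u$ is known. Inverting the equation at the observed data transfers this law to the parameter. When several models compete, Hannig *et al.* (2016) give model $M$ a weight proportional to

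$$q^{|M|}\int f_M(\boldsymbol y,\boldsymbol\vartheta)J_M(\boldsymbol y,\boldsymbol\vartheta)\,d\boldsymbol\vartheta .$$

Here $f_M$ is the likelihood, $J_M$ is a Jacobian, $|M|$ counts the parameters, and $q>0$ penalizes dimension.

## 3. GFI for the number of components

Let the candidate set $\mathcal K$ be any subset of $\{0,\dots,\min(\operatorname{rank}\boldsymbol X,n-1)\}$ containing $k_0$, and let $K=\max\mathcal K$. With $\mathrm{RSS}_k=\|\boldsymbol y-\boldsymbol H_k\boldsymbol y\|^2$, the calculation of Wu *et al.* (2021) gives

$$R(k)=q^{k+1}\,\Gamma\Big(\frac{n-k}2\Big)(\pi\mathrm{RSS}_k)^{-\frac{n-k-1}2},\qquad r(k)=\frac{R(k)}{\sum_{j\in\mathcal K}R(j)}. \tag{3}$$

Given $k$, the variance is drawn as $\tilde\sigma^2=\mathrm{RSS}_k/\chi^2_{n-k}$. Next $\tilde{\boldsymbol\gamma}_k$ is drawn from the normal law centered at the least squares estimate, with covariance $\tilde\sigma^2(\boldsymbol X_k^T\boldsymbol X_k)^{-1}$. Then $\boldsymbol V_k\tilde{\boldsymbol\gamma}_k$ is a fiducial draw of $\boldsymbol\beta=\boldsymbol V_{k_0}\boldsymbol\gamma_{k_0}$.

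All quantities may depend on $n$. We call the procedure *consistent* if $r(k_0)\to1$ in probability. The *standard setting* is that of Wu *et al.*, in which $q=n^{-1/2}$ and $\sigma$ is fixed.

## 4. Theoretical properties

Put

$$\nu=n-k_0,\qquad \lambda=-\log(2\pi e\sigma^2q^2).$$

Whenever an order $k$ is under discussion, we abbreviate $m=n-k$ and $d=k_0-k$. For $k<k_0$ define

$$\delta_k=\frac{\Delta_k}{\sigma^2},\qquad v_k=\delta_k+\frac d2,\qquad D_k=\frac{m-1}2\log\Big(1+\frac{\delta_k}m\Big)-\frac{d\lambda}2 .$$

Up to a bounded error, $D_k$ is the value of $\log\{R(k_0)/R(k)\}$ when both residual sums of squares equal their means. It vanishes when $\delta_k$ equals

$$\tau_k=m\{e^{d\lambda/(m-1)}-1\}.$$

Divide the underfitted candidates into

$$\mathcal K_1=\{k\in\mathcal K:k<k_0,\ v_k\le\nu\},\qquad \mathcal K_2=\{k\in\mathcal K:k<k_0,\ v_k>\nu\}.$$

For $x\ge1$, let $N(x)$ be the least number of closed intervals of length $x^{-2}$ that cover

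$$\{\log v_k:\ k\in\mathcal K_1,\ D_k\le x\sqrt{v_k}\}.$$

We use the conventions $\log0=-\infty$ and $\min\emptyset=\infty$. The numbered results below are proved in the appendices.

**Theorem 4.1.** *Let the errors be normal, and assume*

$$\lambda\to\infty,\qquad n=O(\nu e^\lambda). \tag{4}$$

*In the standard setting, (4) holds for every sequence $0\le k_0\le n-1$. The procedure is consistent if and only if*

$$\mathcal I:=\int_1^\infty N(x)e^{-x^2/2}\,dx\to0 \tag{5}$$

*and*

$$\frac1{\sqrt\nu}\log\sum_{k\in\mathcal K_2}e^{-D_k}\to-\infty. \tag{6}$$

Neither condition involves the candidates above $k_0$, so the full range used in practice is covered. Condition (5) counts the effectively distinct competitors at each standardized margin $x$. Condition (6) requires the combined evidence against the remaining models to dominate the noise caused by estimating $\sigma$. Together they force $\delta_k>\tau_k$ for all underfitted candidates once $n$ is large. The assumption $\lambda\to\infty$ is itself necessary if $k_0+1\in\mathcal K$ (Lemma A.4).

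The next result solves the criterion for two kinds of signal assumption.

**Corollary 4.2.** *Consider the standard setting with normal errors, $1\le k_0=o(n/\log n)$ and $\mathcal K\supseteq\{0,\dots,k_0\}$. Then $\tau_k\sim(k_0-k)\log n$ uniformly in $k<k_0$. Let $a_n,b_n\ge0$.*

*(a) Consistency holds for every sequence of coefficients with $\min_{k<k_0}\delta_k\ge b_n$ if and only if $\sqrt{b_n}-\sqrt{\tau_0}\to\infty$.*

*(b) Consistency holds for every sequence of coefficients with $\min_{k<k_0}(\sqrt{\delta_k}-\sqrt{\tau_k})\ge a_n$ if and only if*

$$a_n\to\infty\qquad\text{and}\qquad a_ne^{-a_n^2/2}\log k_0\to0. \tag{7}$$

Part (a) is the optimal form of the signal assumption in (2). If $k_0\log n=O(n^{2/3})$, it reads

$$\sigma^{-1}\min_{k<k_0}\sqrt{\Delta_k}-\sqrt{k_0\log\{n/(2\pi e\sigma^2)\}}\to\infty .$$

It contains the theorem of Wu *et al.* whenever $\log n=O(\log p)$, and in particular when $p\ge n$. Some such relation must be read into their statement. Indeed, $K=p=\lceil\log n\rceil$, $k_0=2$ and $\delta_1=\sqrt{\log n}$ satisfy (2), but eventually $\delta_1<\tau_1$.

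To interpret (b), let $k_0\to\infty$ and $a_n^2=2\log\log k_0+c\log\log\log k_0$. Then (7) holds exactly when $c>1$. In contrast, the proof shows that $a_n\to\infty$ suffices against any single sequence of competitors. Johnson and Rossell (2012) observed that pairwise and joint consistency can differ in all-subsets selection. Here they differ among nested underfitted models, and (7) measures the difference exactly.

Theorem 4.1 also shows how much can be gained by changing the penalty.

**Corollary 4.3.** *Let the errors be normal, $k_0\ge1$, $\limsup k_0/n<1$ and $\mathcal K\supseteq\{0,\dots,k_0+1\}$. Some deterministic sequence $q$, which may depend on the parameters, gives consistency if and only if $\min_{k<k_0}\delta_k/(k_0-k)\to\infty$.*

To first order, the threshold $\tau_k$ does not depend on normality.

**Theorem 4.4.** *Consider the standard setting with $n-K\to\infty$. Let the errors be i.i.d. from any fixed law with mean zero and variance one, and fix $\varepsilon\in(0,1)$.*

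*(a) If $\delta_k\ge(1+\varepsilon)\tau_k$ for all candidates $k<k_0$, then $r(k_0)\to1$ in probability.*

*(b) If for each $n$ some candidate $k<k_0$ has $\delta_k\le(1-\varepsilon)\tau_k$, then $r(k_0)\to0$ in probability.*

The nonlinearity of $\tau_k$ matters for large models. For example, $k_0/n\to\alpha\in(0,1)$ gives $\tau_0=n^{1+\alpha+o(1)}$ in the standard setting.

Finally, under normal errors, (4)–(6) justify the fiducial intervals. Let the target $\psi$ be $\sigma^2$, a contrast $\boldsymbol a^T\boldsymbol\beta$ with $\boldsymbol V_{k_0}^T\boldsymbol a\ne\boldsymbol0$, or an independent future response at $\boldsymbol a$. Let $G$ be its fiducial distribution function, and let $G_0$ be the same function given $k=k_0$. The classical $\chi^2$ and $t$ pivots make $G_0(\psi)$ exactly uniform, and $\sup|G-G_0|\le1-r(k_0)$. Hence, for every $\eta>0$,

$$\sup_{0<\alpha<1}|P\{G(\psi)\le\alpha\}-\alpha|\le\eta+P\{1-r(k_0)>\eta\}.$$

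Equal-tailed intervals therefore have asymptotically nominal coverage, uniformly over such nonrandom $\boldsymbol a$.

## 5. Conclusion

For normal errors, two deterministic conditions decide whether the procedure of Wu *et al.* (2021) is consistent, for all true and candidate orders below $n$. The proofs use only that the model spaces are nested and nonrandom, so they apply to any regression with a prespecified ordering of linearly independent predictors. For nonnormal errors we obtained the threshold to first order only. Orderings chosen from the response are not covered.

## References

Darling, D. A. and Erdős, P. (1956) A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal*, **23**, 143–155.

Erdős, P. (1942) On the law of the iterated logarithm. *Annals of Mathematics*, **43**, 419–436.

Hannig, J., Iyer, H., Lai, R. C. S. and Lee, T. C. M. (2016) Generalized fiducial inference: a review and new results. *Journal of the American Statistical Association*, **111**, 1346–1361.

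Johnson, V. E. and Rossell, D. (2012) Bayesian model selection in high-dimensional settings. *Journal of the American Statistical Association*, **107**, 649–660.

Khoshnevisan, D., Levin, D. A. and Méndez-Hernández, P. J. (2006) Exceptional times and invariance for dynamical random walks. *Probability Theory and Related Fields*, **134**, 383–416. Numbering as in arXiv:math/0409479.

Lai, R. C. S., Hannig, J. and Lee, T. C. M. (2015) Generalized fiducial inference for ultrahigh-dimensional regression. *Journal of the American Statistical Association*, **110**, 760–772.

Moreno, E., Girón, F. J. and Casella, G. (2010) Consistency of objective Bayes factors as the model dimension grows. *Annals of Statistics*, **38**, 1937–1952.

Mukhopadhyay, M. (2015) A mixture of $g$-priors for variable selection when the number of regressors grows with the sample size. arXiv:1504.03796.

Revuz, D. and Yor, M. (1999) *Continuous Martingales and Brownian Motion*, 3rd edn. Springer.

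Rossell, D. (2022) Concentration of posterior model probabilities and normalized $L_0$ criteria. *Bayesian Analysis*, **17**, 565–591.

Shao, J. (1997) An asymptotic theory for linear model selection. *Statistica Sinica*, **7**, 221–264.

Strassen, V. (1967) Almost sure behavior of sums of independent random variables and martingales. In *Proceedings of the Fifth Berkeley Symposium*, vol. 2, part 1, 315–343.

Williams, J. P. and Hannig, J. (2019) Nonpenalized variable selection in high-dimensional linear model settings via generalized fiducial inference. *Annals of Statistics*, **47**, 1723–1753.

Wu, S., Hannig, J. and Lee, T. C. M. (2021) Uncertainty quantification for principal component regression. *Electronic Journal of Statistics*, **15**, 2157–2178.

Zheng, X. and Loh, W.-Y. (1997) A consistent variable selection criterion for linear models with high-dimensional covariates. *Statistica Sinica*, **7**, 311–325.

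## Appendix A: Proof of Theorem 4.1

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\bar\Phi$ is the standard normal tail. All $O_p$ and $o_p$ terms are uniform over the indicated values of $k$. Every argument applies equally along a subsequence.

Choose an orthonormal basis $\boldsymbol e_1,\dots,\boldsymbol e_n$ whose first $k$ vectors span the columns of $\boldsymbol X_k$ for each $k\le K$. Put $\theta_j=\boldsymbol e_j^T\boldsymbol\mu/\sigma$ and $\xi_j=\boldsymbol e_j^T\boldsymbol u$, so that $\theta_j=0$ for $j>k_0$. Let

$$S_k=\sum_{j>k}(\theta_j+\xi_j)^2,\qquad S=S_{k_0},\qquad \Lambda_k=\log\frac{R(k_0)}{R(k)}.$$

Then $\mathrm{RSS}_k=\sigma^2S_k$, and consistency means that $\sum_{k\in\mathcal K\setminus\{k_0\}}e^{-\Lambda_k}\to0$ in probability. Stirling's formula gives

$$\log\Gamma(m/2)=\tfrac{m-1}2\log(m/2)-\tfrac m2+\tfrac12\log(2\pi)+\eta_m,\qquad 0<\eta_m<\tfrac1{6m}.$$

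Substituting in (3), we obtain for every candidate

$$\Lambda_k=\frac{m-1}2\log\frac{S_k}m-\frac{\nu-1}2\log\frac S\nu-\frac{d\lambda}2+\eta_\nu-\eta_m. \tag{8}$$

In the rest of this appendix the $\xi_j$ are i.i.d. $N(0,1)$. Thus $S\sim\chi^2_\nu$. We have $S-\nu=O_p(\sqrt\nu)$ and $\log(S/\nu)=O_p(\nu^{-1/2})$, whether or not $\nu$ diverges.

### A.1. Crossing an irregular boundary

Let $B$ be a standard Brownian motion and $Z(t)=-e^{-t/2}B(e^t)$. The process $Z$ is stationary and Gaussian, with covariance $e^{-|t-t'|/2}$. For a finite family of pairs $(t_k,g_k)$, let $N(x)$ be the covering number of $\{t_k:g_k\le x\}$ by closed intervals of length $x^{-2}$, and define $\mathcal I$ as in (5).

**Lemma A.1.** *There are absolute constants $c,C$ such that, if all $g_k\ge2$,*

$$P\{\exists k:Z(t_k)\ge g_k-1/g_k\}\le C\mathcal I,\qquad P\{\exists k:Z(t_k)\ge g_k+1/g_k\}\ge c\min(1,\mathcal I).$$

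*Proof.* Select an index $k$ with smallest $g_k$, delete all $j$ with $|t_j-t_k|\le g_k^{-2}$, and repeat with the remaining indices. The set $\mathcal J$ of selected indices has two properties:

- every $j$ has some $k\in\mathcal J$ with $g_k\le g_j$ and $|t_j-t_k|\le g_k^{-2}$;
- distinct $j,k\in\mathcal J$ satisfy $|t_j-t_k|>\min(g_j,g_k)^{-2}$.

Consequently

$$\#\{k\in\mathcal J:g_k\le x\}\le N(x)\le\sum_{k\in\mathcal J:\,g_k\le x}3x^2/g_k^2 .$$

Since $\int_g^\infty x^2e^{-x^2/2}dx\le Cg^2\bar\Phi(g)$ for $g\ge2$, integration gives $\mathcal I\asymp\Sigma:=\sum_{k\in\mathcal J}\bar\Phi(g_k)$. We also use that $\bar\Phi(g\pm2/g)\asymp\bar\Phi(g)$ for $g\ge2$.

By stationarity and the reflection principle, $Z$ reaches $g-1/g$ on a given interval of length $2g^{-2}$ with probability at most

$$2\bar\Phi\{(g-1/g)e^{-1/g^2}\}\le2\bar\Phi(g-2/g).$$

Since $g-1/g$ increases with $g$, the first property of $\mathcal J$ gives the upper bound.

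For the lower bound, put $E_k=\{Z(t_k)\ge g_k+1/g_k\}$ and $Y=\sum_{k\in\mathcal J}1_{E_k}$. Then $EY\asymp\Sigma$. Fix $k\in\mathcal J$ and consider $j\in\mathcal J$ with $g_j\ge g_k$. Write $s=|t_j-t_k|$ and $\rho=e^{-s/2}$.

If $s\ge4\log g_j$, then $\rho\le g_j^{-2}\le g_k^{-2}\le1/4$. The joint density of $Z(t_j)$ and $Z(t_k)$ is at most $C\exp\{-(x^2+y^2)/(2+2\rho)\}$. Also $g+1/g\ge g\sqrt{1+\rho}$ for $g=g_j,g_k$. Hence

$$P(E_j\cap E_k)\le C\bar\Phi(g_j)\bar\Phi(g_k).$$

If $s<4\log g_j$, we use

$$\begin{aligned}P(E_j\cap E_k)&\le\bar\Phi\Big(\frac{g_j+g_k}{\sqrt{2+2\rho}}\Big)\\&\le\bar\Phi(g_k)\exp\Big\{-\frac{g_j^2-g_k^2}8-cg_j^2\min(s,1)\Big\}.\end{aligned} \tag{9}$$

The second inequality follows from $(g_j+g_k)^2\ge g_j^2+3g_k^2$, from $2/(1+\rho)\ge1+c\min(s,1)$, and from $\bar\Phi(y)\le\bar\Phi(x)e^{-(y^2-x^2)/2}$ for $y\ge x\ge0$.

Group these $j$ according to $i=\lfloor g_j^2-g_k^2\rfloor$, and put $\ell=g_k^2+i+1$. In group $i$ we have $\ell/2\le g_j^2<\ell$. Its points $t_j$ are more than $1/\ell$ apart and lie within $2\log\ell$ of $t_k$. The sum of (9) over the group is therefore at most

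$$C\bar\Phi(g_k)e^{-i/8}\Big\{\sum_{a=0}^\infty e^{-ca}+\ell(\log\ell)e^{-c\ell}\Big\}\le C\bar\Phi(g_k)e^{-i/8}.$$

Summing over $i$ and $k$ gives $EY^2\le C(\Sigma+\Sigma^2)$. The inequality $P(Y>0)\ge(EY)^2/EY^2$ finishes the proof. $\square$

**Lemma A.2.** *Consider a sequence of finite families with $t_k\in[0,T]$ and $g_*=\min_kg_k\to\infty$, where $T$ may vary. Put $\epsilon_k=e^{-t_k/10}+e^{-(T-t_k)/2}$. For every fixed $A\ge1$,*

$$P\{\exists k:Z(t_k)\ge g_k-A\epsilon_k\}\le C\mathcal I+o(1),$$

$$P\{\exists k:Z(t_k)\ge g_k+A\epsilon_k\}\ge c\min(1,\mathcal I)-o(1),$$

*where $c$ and $C$ do not depend on $A$.*

*Proof.* Call $k$ exceptional if $A\epsilon_k>1/g_k$. Then $t_k$ is within $10\log(2Ag_k)$ of $0$ or $T$. The exceptional points with $g_k\le2x$ can thus be covered by $C_Ax^3$ intervals of length $x^{-2}$, and there are none if $x<g_*/2$. The integral of the exceptional family is therefore $o(1)$, even if its heights are halved. Since eventually $g_k-A\epsilon_k\ge g_k/2$, Lemma A.1 shows that this family contributes $o(1)$ to the first probability.

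Covering numbers are monotone and subadditive, so the integral of the remaining family lies between $\mathcal I-o(1)$ and $\mathcal I$. Applying Lemma A.1 to that family proves both bounds. $\square$

### A.2. Case 1: $k<k_0$

**Lemma A.3.** *Assume (4), and suppose that $D_k\ge0$ on $\mathcal K_1\cup\mathcal K_2$. On a suitable probability space there is a Brownian motion $B$ such that:*

*(i) $\Lambda_k=D_k+B(v_k)+O_p(v_k^{2/5}+v_k/\sqrt\nu)$ for $k\in\mathcal K_1$.*

*(ii) $\Lambda_k=D_k+O_p(\sqrt\nu)$ for $k\in\mathcal K_2$.*

*(iii) If $\nu\to\infty$, then for any fixed $c_0,C_0>0$,*

$$\liminf_nP\{\Lambda_k\le D_k-C_0\sqrt\nu\ \text{ for all }k\in\mathcal K_1\cup\mathcal K_2\text{ with }v_k\ge c_0\nu\}>0.$$

*Proof.* The assumption $D_k\ge0$ gives $v_k\ge\delta_k\ge d\lambda$. Define

$$M_k=\sum_{j=k+1}^{k_0}\{\theta_j\xi_j+(\xi_j^2-1)/2\}.$$

These variables are jointly independent of $S$. We have $\operatorname{Var}M_k=v_k$ and $S_k=S+\delta_k+d+2M_k$. By (8), $\Lambda_k=D_k+F_k+O(1)$, where

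$$F_k=\frac{m-1}2\log(1+x_k)-\frac{\nu-1}2\log\frac S\nu,\qquad x_k=\frac{S-\nu+2M_k}{m+\delta_k}. \tag{10}$$

For any deterministic $a=a_n>0$,

$$\max_k\frac{|M_k|}{\max(1,v_k/a)^{3/4}}=O_p(\sqrt a). \tag{11}$$

Indeed, by Kolmogorov's inequality, $\max_{v_k\le2^ia}|M_k|$ exceeds $A\sqrt a\,2^{3(i-1)/4}$ with probability at most $CA^{-2}2^{-i/2}$. Summing over $i\ge0$ proves (11). The same proof applies to any partial sums of independent centered variables whose variances are at most $Cv_k$.

*Part (i).* If $\mathcal K_1$ is nonempty then $\nu\ge\lambda$, so we may assume $\nu\to\infty$. Rewrite (10) as

$$F_k=\frac d2\log\frac S\nu+\frac{m-1}2\log(1+z_k),\qquad z_k=\frac{2\nu M_k-(S-\nu)(d+\delta_k)}{S(m+\delta_k)}.$$

On $\mathcal K_1$ we have $d+\delta_k\le2v_k\le2\nu$ and $m\le3\nu$. Also $M_k=O_p(\sqrt\nu)$ by (11). Thus $z_k=O_p(\nu^{-1/2})$, and replacing $\log(1+z_k)$ by $z_k$ changes $F_k$ by $O_p(1)$. Since

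$$\frac{\nu(m-1)}{S(m+\delta_k)}=1+O_p(\nu^{-1/2}+v_k/\nu),$$

we obtain $F_k=M_k+O_p(1+v_k/\sqrt\nu)$.

We approximate $M_k$ by an embedding argument of the kind used by Strassen (1967). Realize $\xi_j=B_j(1)$ with independent Brownian motions $B_j$. The $j$th summand of $M_k$ is then $\int_0^1(\theta_j+B_j)\,dB_j$. Concatenate these stochastic integrals in the order $j=k_0,\dots,1$, and continue with an independent Brownian motion.

The Dambis–Dubins–Schwarz theorem states that a continuous local martingale starting at zero, with infinite total quadratic variation, is a Brownian motion evaluated at its quadratic variation (Revuz and Yor, 1999, Theorem V.1.6). Hence

$$M_k=B(T_k),\qquad T_k=\sum_{j=k+1}^{k_0}\int_0^1\{\theta_j+B_j(s)\}^2ds.$$

The summands of $T_k$ are independent, with means $\theta_j^2+1/2$ and variances $(4\theta_j^2+1)/3$. The argument for (11) gives $T_k-v_k=O_p(v_k^{3/4})$.

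For fixed $A$, the random variable

$$\sup\{v^{-2/5}|B(t)-B(v)|:\ v\ge1,\ t\ge0,\ |t-v|\le Av^{3/4}\}$$

is almost surely finite. To see this, note that for $v\in[i,i+1]$ both times lie in a fixed interval of length $C_Ai^{3/4}$. The oscillation of $B$ there exceeds $i^{2/5}$ with probability at most $C\exp(-c_Ai^{1/20})$, so the Borel–Cantelli lemma applies. The law of the supremum does not depend on $n$. Therefore $M_k=B(v_k)+O_p(v_k^{2/5})$, which proves (i).

*Part (ii).* Put $w_k=m/(m+\delta_k)$. We first show that

$$\max_{k\in\mathcal K_1\cup\mathcal K_2}w_k|M_k|=O_p(\sqrt\nu). \tag{12}$$

Always $w_k\le m/v_k$, and $D_k\ge0$ gives $w_k\le e^{-\lambda(1-\nu/m)}$. On the three ranges $m\le2\nu$, $2\nu<m\le\lambda\nu$ and $m>\lambda\nu$, it follows that $w_k\le\min(b,\bar m/v_k)$ with

$$(b,\bar m)=(1,2\nu),\qquad(e^{-\lambda/2},\lambda\nu),\qquad(e^{1-\lambda},n),$$

respectively. By (11) with $a=\bar m/b$, the maximum over each range is $O_p(\sqrt{b\bar m})$. In each case $b\bar m=O(\nu)$ by (4). This proves (12).

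On $\mathcal K_2$ we have $m+\delta_k\ge v_k\ge\max(\nu,\lambda)$. Thus (11) with $a=1$ gives $x_k=O_p(\lambda^{-1/4})$. With probability tending to one, the first term of (10) is then bounded in absolute value by $m|x_k|\le|S-\nu|+2w_k|M_k|$. Both terms of (10) are therefore $O_p(\sqrt\nu)$.

*Part (iii).* For large $n$ we have $\delta_k\ge v_k/2$. If $v_k\ge c_0\nu$, then

$$1-w_k\ge\frac{v_k/2}{\nu+2v_k}\ge c_1:=\frac1{4+2/c_0}.$$

By (12), choose $A_1$ so that $\max_kw_k|M_k|\le A_1\sqrt\nu$ with probability at least $1/2$. For fixed $A>0$, the independent event $A\le(S-\nu)/\sqrt\nu\le A+1$ has a positive limiting probability. On the intersection of these events, $\log(1+x)\le x$ gives

$$\begin{aligned}F_k&\le(1-c_1)\frac{S-\nu}2+A_1\sqrt\nu-\frac{\nu-1}2\log\frac S\nu\\&\le(A_1-c_1A/2)\sqrt\nu+C_A\end{aligned}$$

for all the indices in question. Taking $A$ large proves (iii). $\square$

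### A.3. Case 2: $k>k_0$

**Lemma A.4.** *If $\lambda\to\infty$, then $\sum_{k\in\mathcal K,\,k>k_0}e^{-\Lambda_k}=O_p(e^{-\lambda/2})$. If $k_0+1\in\mathcal K$, consistency requires $\lambda\to\infty$.*

*Proof.* With $j=k-k_0$, equation (8) becomes

$$-\Lambda_k=-\frac{j\lambda}2+\frac j2\log\frac S\nu+\frac{m-1}2\log\frac{mS}{\nu S_k}+O(1). \tag{13}$$

The third term is at most $(m/2)\log(S/S_k)\le m(S-S_k)/(2S_k)$. Now $S_k$ is the $m$th partial sum of $\xi_n^2,\xi_{n-1}^2,\dots$, and $S-S_k$ is the $j$th partial sum of $\xi_{k_0+1}^2,\xi_{k_0+2}^2,\dots$. By the strong law, the running averages of an infinite i.i.d. $\chi_1^2$ sequence have a finite supremum and a positive infimum. Hence $m/S_k=O_p(1)$ and $(S-S_k)/j=O_p(1)$. So $\Lambda_k\ge j\{\lambda/2-O_p(1)\}$, and a geometric sum gives the first claim.

For $k=k_0+1$, the third term of (13) is at least $-1/2$. Thus $\Lambda_k\le\lambda/2+O_p(1)$, which gives the second claim. $\square$

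### A.4. Completion of the proof

For $k\in\mathcal K_1$ put $t_k=\log v_k$ and $g_k=D_k/\sqrt{v_k}$, and let $T=\log\nu$. In the notation of Lemma A.2, Lemma A.3(i) reads

$$\Lambda_k/\sqrt{v_k}=g_k-Z(t_k)+O_p(\epsilon_k). \tag{14}$$

*Sufficiency.* Since $N(x)\ge1$ for $x\ge\max(g_*,1)$, condition (5) implies $g_*\to\infty$. Condition (6) implies that eventually $D_k>0$ on $\mathcal K_2$. So Lemma A.3 applies, and its part (ii) together with (6) gives $\sum_{\mathcal K_2}e^{-\Lambda_k}\to0$ in probability.

Given $\eta>0$, choose $A$ so that, with probability at least $1-\eta$, all the remainders in (14) are bounded by $A\epsilon_k$. Apply Lemma A.2 with $A+1$. With probability at least $1-\eta-o(1)$,

$$\Lambda_k\ge\sqrt{v_k}\,\epsilon_k\ge v_k^{2/5}\ge(d\lambda)^{2/5}\qquad\text{for all }k\in\mathcal K_1 .$$

Since $\sum_{d\ge1}\exp\{-(d\lambda)^{2/5}\}\to0$, the sum over $\mathcal K_1$ also vanishes in probability. Lemma A.4 handles the remaining candidates.

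*Necessity.* Assume consistency. Suppose first that $D_k\ge0$ on $\mathcal K_1\cup\mathcal K_2$ for all large $n$.

If (6) fails, then $\sum_{\mathcal K_2}e^{-D_k}\ge e^{-C\sqrt\nu}$ along a subsequence on which $\nu$ is constant or diverges. In the first case, Lemma A.3(ii) gives $\sum_{\mathcal K_2}e^{-\Lambda_k}\ge e^{-O_p(1)}$. In the second, part (iii) makes this sum at least one with probability bounded away from zero. Both contradict consistency, so (6) holds.

Next suppose that $g_k\le C$ for some $k=k_n\in\mathcal K_1$ along a subsequence. There $\nu\ge v_k\ge\lambda\to\infty$. We may assume that $v_k/\nu$ either tends to zero or stays away from zero. Then (14) in the first case, and Lemma A.3(iii) in the second, give $\liminf P(\Lambda_k\le0)>0$. This is again a contradiction, so $g_*\to\infty$.

Lemma A.2 now applies. With $\eta$ and $A$ as above,

$$P\{\exists k\in\mathcal K_1:\Lambda_k\le0\}\ge c\min(1,\mathcal I)-\eta-o(1).$$

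The left side tends to zero, $\eta$ is arbitrary, and $c$ does not depend on $A$. This proves (5).

It remains to exclude $D_k<0$ for some candidate $k=k_n<k_0$ along a subsequence. The variable $S_k-S$ is noncentral $\chi^2_d$ with noncentrality $\delta_k$, and it is independent of $S$. By (8), $\Lambda_k$ is therefore stochastically increasing in $\delta_k$. Raising $\delta_k$ to $\tau_k$ preserves $\Lambda_k\to\infty$ in probability. We would obtain a consistent problem with candidate set $\{k,k_0\}$ and $D_k=0$. By the case already treated, it would satisfy (5) and (6). But $D_k=0$ gives $\mathcal I=\int_1^\infty e^{-x^2/2}dx$ when $k\in\mathcal K_1$, and it makes the expression in (6) zero when $k\in\mathcal K_2$. This contradiction completes the proof. $\square$

## Appendix B: Proofs of the corollaries

*Proof of Corollary 4.2.* Here $\nu\sim n$, $\lambda\sim\log n$ and $k_0\lambda=o(n)$. As a function of real $d\in[0,k_0]$, with $m=\nu+d$, the threshold has derivative $\lambda\{1+o(1)\}$ uniformly. Thus $\tau_k\sim d\lambda$, and its increments in $d$ are $\lambda\{1+o(1)\}$. On $\mathcal K_2$ we eventually have $\delta_k\ge n/2$, and hence $D_k\ge cn$. So (6) always holds, and only (5) matters.

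Put $h_k=\sqrt{\delta_k}-\sqrt{\tau_k}$. From $D_k=\frac{m-1}2\log\{(m+\delta_k)/(m+\tau_k)\}$ we get, for $h_k\ge0$,

$$h_k\,\frac{m-1}{m+\delta_k}\,\frac{\sqrt{\delta_k}+\sqrt{\tau_k}}{2\sqrt{v_k}}\le g_k\le h_k .$$

If also $k\in\mathcal K_1$, then $d\lambda\le\delta_k\le\nu$. For large $n$ this yields

$$g_k\ge h_k\max\Big\{\frac15,\ 1-\frac{2v_k}\nu-\frac{h_k+1}{\sqrt\lambda}\Big\}. \tag{15}$$

If $h_k\le C$ for some $k=k_n$ along a subsequence, then eventually $k\in\mathcal K_1$ and $g_k\le C$. Hence consistency requires $\min_kh_k\to\infty$.

Conversely, suppose that $\min_kh_k\ge a\to\infty$. By (15), $N(x)=0$ for $x<a/5$, and every index entering $N(x)$ satisfies

$$\lambda\le v_k\le2(\sqrt{\tau_0}+5x)^2\le Cx^2\tau_0. \tag{16}$$

*Part (a).* For necessity, choose $\theta_{k_0}^2=b_n$ and all other $\theta_j=0$. Then $h_0=\sqrt{b_n}-\sqrt{\tau_0}$, which must diverge. For sufficiency, take $a=\sqrt{b_n}-\sqrt{\tau_0}$. Now $v_k\ge\tau_0$, so (16) gives $N(x)\le Cx^3$, and (5) follows.

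*Part (b).* Assume (7). Replacing $a=a_n$ by $\min(a_n,\lambda^{1/8})$ preserves (7), so let $a\le\lambda^{1/8}$. By (16), $N(x)\le x^2\log k_0+Cx^3$.

If $g_k\le a-1/a$, then $a\le h_k\le5a$, and (15) gives

$$2v_k/\nu\ge a^{-2}-6a/\sqrt\lambda\ge a^{-2}/2$$

for large $n$. The corresponding points $\log v_k$ lie in an interval of length $\log(4a^2)$. Thus $N(x)\le Cx^3$ for $a/5\le x\le a-1/a$. Consequently

$$\mathcal I\le C\int_{a/5}^\infty x^3e^{-x^2/2}dx+\log k_0\int_{a-1/a}^\infty x^2e^{-x^2/2}dx\le o(1)+Cae^{-a^2/2}\log k_0\to0 .$$

For necessity, let $a=a_n$ and take $\delta_k=(\sqrt{\tau_k}+a)^2$. These numbers increase with $d$, so they come from some coefficient vector. We already know that consistency requires $a\to\infty$. Suppose that also $ae^{-a^2/2}\log k_0\ge c$ along a subsequence. Then $k_0\to\infty$ and $a^2=O(\log\log k_0)=o(\lambda)$. Every $k<k_0$ eventually lies in $\mathcal K_1$ and has $g_k\le a$. Also $v_k\sim d\lambda$, with increments $O(\lambda)$.

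The points $\log v_k$ with $d\ge\sqrt{k_0}$ therefore span a length asymptotic to $\frac12\log k_0$, with gaps $O(k_0^{-1/2})=o(a^{-2})$. Hence $N(x)\ge N(a)\ge ca^2\log k_0$ for $x\ge a$. So $\mathcal I\ge ca^2\bar\Phi(a)\log k_0$ stays away from zero, and (5) fails. $\square$

*Proof of Corollary 4.3.* Put $\omega=\min_{k<k_0}\delta_k/d$. Consistency forces $\lambda\to\infty$ by Lemma A.4, and then (4) holds because $\nu\asymp n$. Theorem 4.1 gives $\delta_k\ge\tau_k\ge d\lambda$ eventually, so $\omega\to\infty$.

Conversely, let $\omega\to\infty$ and choose $q$ so that $\lambda=\frac14\log(1+\omega)$. Since $m\log(1+\delta_k/m)\ge d\log(1+\delta_k/d)\ge4d\lambda$, we have

$$D_k\ge\frac m8\log\Big(1+\frac{\delta_k}m\Big)\ge c\min(v_k,\nu).$$

This gives (6). On $\mathcal K_1$ it gives $g_k\ge c\sqrt{v_k}\ge c\sqrt\omega$. Thus $N(x)=0$ for $x<c\sqrt\omega$. Every index entering $N(x)$ has $1\le v_k\le Cx^2$, so $N(x)\le Cx^3$, and (5) follows. $\square$

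## Appendix C: Proof of Theorem 4.4

We keep the notation of Appendix A. Identities (8) and (13) do not require normality. For nonrandom orthonormal vectors $\boldsymbol f_1,\dots,\boldsymbol f_J$, put $Q_j(\boldsymbol u)=\sum_{i\le j}(\boldsymbol f_i^T\boldsymbol u)^2$. We first show that

$$Q_J(\boldsymbol u)/J\xrightarrow{p}1\ \text{ if }J\to\infty,\qquad \max_{j\le J}Q_j(\boldsymbol u)/j=o_p(\log n). \tag{17}$$

Truncate the errors at a fixed level and center them. This gives $\boldsymbol u=\boldsymbol u'+\boldsymbol u''$, where each vector has i.i.d. centered entries. Those of $\boldsymbol u'$ are bounded with variance $\kappa\le1$, and those of $\boldsymbol u''$ have variance $\eta$. As the level grows, $\kappa\to1$ and $\eta\to0$.

If $\boldsymbol P$ is the projection defining $Q_j$, then $EQ_j(\boldsymbol u')=\kappa j$ and

$$\operatorname{Var}Q_j(\boldsymbol u')=\{E(u_1')^4-3\kappa^2\}\sum_iP_{ii}^2+2\kappa^2j\le Cj.$$

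Also $EQ_j(\boldsymbol u'')=\eta j$. The triangle inequality for $Q_J^{1/2}$ now gives the first claim.

For the second, apply Chebyshev's inequality at powers of two and at $J$. By monotonicity in $j$, $\max_jQ_j(\boldsymbol u')/j=O_p(1)$. Moreover,

$$E\max_j\frac{Q_j(\boldsymbol u'')}j\le\sum_{i\le J}\frac{E(\boldsymbol f_i^T\boldsymbol u'')^2}i\le\eta(1+\log n).$$

Letting $\eta\to0$ proves (17). In particular, $s:=S/\nu\to1$ in probability, since $\nu\ge n-K\to\infty$.

**Case 1: $k<k_0$.** Let $W_k=S_k-S$. By (17) and $\tau_k\ge d\lambda$,

$$|\sqrt{W_k}-\sqrt{\delta_k}|\le\Big(\sum_{j=k+1}^{k_0}\xi_j^2\Big)^{1/2}=o_p(\sqrt{\tau_k}).$$

Equation (8) can be written as

$$\Lambda_k=\frac{m-1}2\log\frac{m-d+W_k/s}{m+\tau_k}+\frac d2\log s+O(1).$$

For large $n$,

$$\ell_k:=\frac{(m-1)\tau_k}{m+\tau_k}=(m-1)\{1-e^{-d\lambda/(m-1)}\}\ge\frac{\min(d\lambda,m-1)}2\ge\frac{d-1+\min(\lambda,\nu)}2 .$$

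Hence the last two terms in $\Lambda_k$ are $o_p(\ell_k)$.

Under (a), with probability tending to one, $W_k/s-d\ge(1+\varepsilon/2)\tau_k$ for all candidates $k<k_0$. Then $\Lambda_k\ge\{\varepsilon/8-o_p(1)\}\ell_k$, and the sum of $e^{-\Lambda_k}$ over these candidates tends to zero in probability.

Under (b), the specified index satisfies $W_k/s-d\le(1-\varepsilon/2)\tau_k$ with probability tending to one. Then $\Lambda_k\le-\{\varepsilon/4-o_p(1)\}\ell_k$. Since $r(k_0)\le e^{\Lambda_k}$, this proves (b).

**Case 2: $k>k_0$.** Put $j=k-k_0$. By (17), with probability tending to one,

$$S\le2n,\qquad S_K\ge1,\qquad S_{n-\lceil\nu/4\rceil}\ge\nu/5 .$$

On this event, if $m\ge\nu/4$, then $m\log(S/S_k)\le5(S-S_k)=o_p(j\log n)$ by (17). If $m<\nu/4$, then $m\le j/3$ and $m\log(S/S_k)\le(j/3)\log(2n)$.

Since $\lambda\sim\log n$, equation (13) gives $\Lambda_k\ge j\lambda/4$ for all candidates $k>k_0$, with probability tending to one. Summing over $j$ and combining with Case 1 proves (a). $\square$
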